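# Sharp Worst-Case Guarantees for Core Distances Computed using Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract** The clustering algorithm SOPTICS of Schneider and Vlachos finds neighbors by recursively cutting the data with random hyperplanes through random data points. We determine how far its density estimates can be from those of OPTICS on arbitrary Euclidean data. For constant density parameters, $N$ points and $T$ partitions, the worst-case factor in the core distance is $N^{\Theta(1/\log T)}$. This holds from logarithmic up to small polynomial $T$. With the prescribed $\Theta(\log N)$ partitions the factor is $N^{\Theta(1/\log\log N)}$. The upper bound needs no assumption on the data. The matching lower bound holds even under the growth condition used in the original analysis.

## 1 Introduction

Density-based clustering rests on the *core distance* of a point, which is the distance to its $minPts$-th nearest neighbor. SOPTICS [12] estimates it with a simple procedure, `Partition`. The points are projected onto a random line and split at a uniformly chosen data point, which we call the *pivot*. Both parts are split again until they are small. The neighbors of a point are drawn from its final sets in $T$ independent partitions.

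The analysis in [12] assumes that neighborhoods grow slowly. We ask what the algorithm achieves on every input: *how much accuracy do $T$ partitions buy?* The splitting rule uses only ranks on a line, so a set is never forced to shrink in diameter. Nearby pivots can remove the nearest neighbor of a point, then be removed by slightly more distant pivots, and so on. The problem is to find how long such a cascade can run. Our **contributions** are as follows.

- On every input, one partition places a given point together with a $c$-approximate nearest neighbor with probability $\Omega(N^{-O(1/\log c)})$, for all $c$ above a constant. The probability is constant once $c\ge N^{C/\log\log N}$ (Theorem 7).
- Both the exponent and the threshold are optimal, up to the constants in the exponents (Theorem 8).
- For constant density parameters, the worst-case factor $c$ in the core distances of SOPTICS therefore obeys
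$$\log c\cdot\log T=\Theta(\log N)$$
(Theorem 9). Our hard inputs satisfy the growth condition of [12], so the guarantee stated there needs a stronger hypothesis.

## 2 Background and Related Work

Random projection trees are due to Dasgupta and Freund [5]. The closest analysis to ours is that of Dasgupta and Sinha [6], who split at a random quantile in $[1/4,3/4]$. They bound the probability of missing the nearest neighbor through averages of distance ratios. Their bound becomes vacuous when many points lie at comparable distances.

Schneider and Vlachos analyzed `Partition` for single linkage [11] and for OPTICS [12], in both cases under limits on neighborhood sizes. Other analyses of projection-based neighborhoods [14, 15] also depend on properties of the data. From [6, 11] we take the formula for the probability that one point is projected between two others.

Locality-sensitive hashing achieves approximation $c$ with $N^{1/c^2+o(1)}$ tables [2]. Worst-case guarantees are also known for hashing trees in Hamming space that compare the query with points at inner nodes [1, 3]. These results do not cover the final sets of `Partition`, for which we find the exponent to be $\Theta(1/\log c)$. Lower bounds for other practical methods appear in [8] for graph search and in [4] for $k$-d trees.

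Our main tool is Gaussian width. Its role in deciding whether a set meets random linear constraints goes back to Gordon [7]. The decomposition into a net and a remainder in our Theorem 4 follows Plan and Vershynin [10]. Our setting differs in that each hyperplane depends on the points left by the previous ones.

## 3 Our approach

We fix a point $A$ and follow the set that contains it. If the points near $A$ have large Gaussian width, many splits are needed to remove them all, so the cascade is slow. If their width is small at all scales, we show that, with a probability we can bound from below, the nearby pivots clear away the points that could displace them. The cascade then stops. A potential function combines the two cases.

For the lower bound we build a cascade from tight clusters at distances $1,2,4,\dots$ from $A$. More distant clusters are smaller but more numerous.

### 3.1 Preliminaries

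The input $\mathcal P\subset\mathbb R^d$ consists of more than $k$ and at most $N$ distinct points, and $d$ is arbitrary. Logarithms have base 2. The letter $C$ denotes large absolute constants, which may differ between occurrences. We assume that $N$ is large and that $4k\le M\le\sqrt N$.

| Symbol | Meaning |
|---|---|
| $k$, $M$ | the parameters $minPts$ and $minSize$ |
| $D_k(A)$ | distance from $A$ to its $k$-th nearest other point |
| $\tilde D_k(A)$ | the same among the computed neighbors ($\infty$ if there are too few) |
| $B(v,R)$, $B(R)$ | closed balls of radius $R$ around $v$ and around $0$ |
| $W(Y)$ | Gaussian width $\mathbb E\max_{w\in Y}g\cdot w$ for standard Gaussian $g$; $W(\emptyset)=0$ |

Table 1: Notation

Width is nonnegative, monotone and invariant under translation. We use Chernoff bounds and the following standard facts [13].

**Theorem 1** *Let $Y$ be finite and nonempty.*

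1. *A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.*
2. *If $Y\subset B(1)$, then $W(Y)^2\le2\ln|Y|$.*
3. *(Sudakov) $Y$ contains an $\eta$-net of size at most $\exp(CW(Y)^2/\eta^2)$.*
4. *(Chevet) If $Y\subset B(\eta)$ and $G$ is a standard Gaussian matrix with $m$ rows, then $\mathbb E\max_{w\in Y}|Gw|\le C(W(Y)+\eta\sqrt m)$.*

## 4 Data Partitioning

Given a set $S$ with more than $M$ points, `Partition` draws a uniform direction $g$ and a uniform pivot $z\in S$. It recurses on $\{w\in S:g\cdot w\le g\cdot z\}$ and on the rest of $S$. We let it use as many lines as it needs. Sharing lines among sets of equal depth, as in [12], does not affect the sets containing a given point.

Place $A$ at the origin. It is convenient to work with a process that never loses its pivot.

**Definition 1** The *pivot chain* starts from a finite nonempty set $X_0\not\ni0$. In each step it draws $z\in X_t$ uniformly and a standard Gaussian $g$ conditioned on $g\cdot z\ge0$. It then sets
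$$X_{t+1}=\{w\in X_t:g\cdot(w-z)\le0\}.$$
We write $r_t=\min_{w\in X_t}|w|$, which is nondecreasing in $t$.

Let $\angle(0,z,v)$ denote the angle at $z$. By rotational symmetry, the pivot $z$ deletes a point $v\ne z$ with probability
$$\theta(z,v)=\frac{\angle(0,z,v)}{\pi},\qquad\text{and}\qquad\theta(z,v)\le\frac{|v|}{2|z|}\quad\text{if }|v|\le|z|.\tag{1}$$
Since the pivot survives, it follows that
$$\Pr(r_{t+1}>sR\mid X_t)\le1/s\qquad\text{if }r_t\le R,\ s\ge1.\tag{2}$$

The next theorem transfers bounds from the chain to the algorithm. The set $F$ will hold the neighbors already found.

**Theorem 2** *Let $F\subset\mathcal P\setminus\{A\}$ with $|F|<k$, and let $X_0=\mathcal P\setminus(F\cup\{A\})$. Let $u\ge1$ and $n\ge C(\log N+u)$. The final set of $A$ meets $X_0\cap B(R)$ with probability at least*
$$e^{-Cu}\big(\Pr(r_n\le R)-e^{-u}\big).$$

*Proof* Apart from splits that change nothing, `Partition` cuts at a uniform one of the $|S|-1$ gaps on the line. Consider instead $|S|+1$ equally likely options. For each $z\ne A$, one option deletes everything strictly beyond $z$ as seen from $A$. Two further options delete everything to the left, or to the right, of $A$. On every line, each gap corresponds to exactly one option, and two options change nothing. So this process has the same distribution of final sets.

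At most $k+1\le2k$ options do not belong to a point of $X_t=S\cap X_0$. Hence a step is a step of the pivot chain with probability at least $e^{-2k/|X_t|}$, independently of the line.

Let $\tau$ be the first time the chain has at most $3k$ points, and let $Z=\sum_{t<\tau}2k/|X_t|$. A run that follows the chain stops by time $\tau$, because $M\ge4k$. The probability we want is therefore at least
$$\mathbb E\big[e^{-Z};\ r_n\le R,\ \tau\le n\big].$$

If $|X_t|\ge4$, one side of the origin holds at least half of $X_t$ on the line. A pivot in the inner half of that side deletes at least a quarter of $X_t$, and such a pivot is drawn with probability at least $1/6$. So the time spent at sizes in $(3k(4/3)^j,3k(4/3)^{j+1}]$ is dominated by $G_j$, where the $G_j$ are independent geometric variables of mean 6. Thus $Z$ is dominated by $\sum_j(3/4)^jG_j$, and $\tau$ by a sum of $O(\log N)$ of the $G_j$. Exponential moments give $\Pr(Z>Cu)+\Pr(\tau>n)\le e^{-u}$. □

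## 5 Neighborhood

### 5.1 Sets of Large Width

One split costs a set only a constant amount of squared width in expectation. The proof tilts a maximizer slightly, until it lands on the side that is kept.

**Theorem 3** *Let $Y\subset B(o,1)$ be finite with $W(Y)\ge1$. Let $g$ have density at most four times the standard Gaussian density, and let $Y'=\{w\in Y:g\cdot(w-o)\le\sigma(g)\}$, where $\sigma\ge0$. If each point of $Y$ is deleted with probability at most $p$, then*
$$\mathbb E\big[W(Y)^2-W(Y')^2\big]\le C\sqrt p.$$

*Proof* Assume $o=0$ and put $\omega=W(Y)$. Let $h$ be an independent standard Gaussian, and let $f(h)=\max_{w\in Y}h\cdot w$ be attained at $w_0$. Put $\Delta=f(h)-\max_{w\in Y'}h\cdot w$, where an empty maximum is 0. Then $\Delta=0$ unless $w_0$ is deleted, which has probability at most $p$.

We construct $\Lambda(g,h)\ge\max(\Delta,0)$ with $\mathbb E\Lambda^2\le C/\omega^2$ for standard Gaussian $g$. The density bound and the Cauchy–Schwarz inequality then give $\mathbb E\Delta\le C\sqrt p/\omega$. This suffices, since $\omega^2-W(Y')^2\le2\omega(\omega-W(Y'))$.

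For an integer $1\le j\le\omega$, put $\lambda=j/\omega$ and $s=\sqrt{1+\lambda^2}$. The vectors $h_j=(h-\lambda g)/s$ and $g_j=(\lambda h+g)/s$ are independent standard Gaussians. If $w_j$ attains $f(h_j)$, then
$$s\,g\cdot w_j=g_j\cdot w_j-\lambda f(h_j).$$
Given $h_j$, the first term on the right is a centered Gaussian of variance at most 1. By Theorem 1, $g\cdot w_j$ has $L^4$ norm at most $Cj$, and
$$\Pr(g\cdot w_j>0)\le e^{-\omega^2/8}+e^{-j^2/8}\le2e^{-j^2/8}.$$

Take the first $j$ with $g\cdot w_j\le0$. Then $w_j\in Y'$, and the choice of $w_j$ gives
$$\Delta\le h\cdot(w_0-w_j)\le\lambda\,|g\cdot(w_0-w_j)|=:\Lambda.$$
If there is no such $j$, put $\Lambda=2\max_{w\in Y}|h\cdot w|$. Applying Cauchy–Schwarz to each case yields
$$\mathbb E\Lambda^2\le C\sum_{j\ge1}\frac{j^4}{\omega^2}e^{-(j-1)^2/16}+C\omega^2e^{-\lfloor\omega\rfloor^2/16}\le\frac C{\omega^2}.\qquad\square$$

### 5.2 Sets of Small Width

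To bound the probability of a favorable run from below, we force chosen points to survive and account for the cost.

**Definition 2** In a *guarded chain*, a rule sees the past and the current pivot $z$, and names a *guard* $v$. This is either $0$, meaning no guard, or a point of $X_t\setminus\{z\}$ with $\angle(0,z,v)\le90^\circ$. The direction is further conditioned on $g\cdot(v-z)\le0$. The step has *cost* $\theta(z,v)$. Its *wedge* is
$$V=\{z-s_1z+s_2(v-z):s_1,s_2\ge0\}.$$

The two conditions on $g$ say that it lies in the polar cone of $V-z$, an event of Gaussian measure at least $1/4$. Guarding a step multiplies the density of its outcomes by $1/(1-\theta)\le4^\theta$. So if an event $E$ is determined by finitely many steps and the total cost on $E$ is at most $\Theta$, then
$$\Pr(E)\ge4^{-\Theta}\Pr\nolimits_{\rm guarded}(E).\tag{3}$$

A step cannot delete points of its wedge. In a set of small width, staying close to the wedges is the only way to survive for long.

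**Theorem 4** *Let $Y\subset X_0$ lie in a ball $U$ of radius $R$, with $W(Y)\le\omega R$ and $\omega\ge1$. Let $0<\varphi\le1$ and $q\ge C\omega^2\varphi^{-9}$. In a guarded chain, mark up to $q$ steps whose pivots lie in $U$, deciding each mark before the direction of that step is drawn. Except with probability $3e^{-\varphi^3q/C}$, the following holds. If $q$ steps are marked, every point of $Y$ that survives them is within $\varphi R$ of more than $3q/4$ of their wedges.*

*Proof* See the appendix. □

We use this to stop the cascade. The probability in the next theorem depends on the width, and the number of steps enters it only through the mild condition $\ell\ge\log\log n$.

**Theorem 5** *Let $n\ge16$ and $\log\log n\le\ell\le n$. Suppose that $r_0\le R$ and*
$$W(X_0\cap B(2^yR))\le2^yR\sqrt{\ell(y+1)}\qquad\text{for all integers }y\ge0.$$
*Then the pivot chain satisfies $r_n\le4(n/\ell)^{800}R$ with probability at least $e^{-C\ell}$.*

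*Proof* See the appendix. □

### 5.3 Arbitrary Point Sets

We now drop all assumptions on $X_0$, apart from $|X_0|\le N$.

**Theorem 6** *Let $n\ge\log N$.*

1. *If $\log\log n\le\ell\le n$, then $\log(r_n/r_0)\le Cn/\ell$ with probability at least $e^{-C\ell}$.*
2. *$\mathbb E\log(r_n/r_0)\le Cn/\log n$.*

*Proof* Put $\omega_t(R)=W(X_t\cap B(R))/R$ and define
$$\Psi_t=\min_{R\ge r_t}\big(\log R-\omega_t(R)^2/\ell\big).$$
The minimum is attained at the norm $R_t$ of some point. The potential is nondecreasing in $t$, and Theorem 1 gives
$$\log r_t-2n/\ell\le\Psi_t\le\log r_t.\tag{4}$$

Call time $t$ *fragile* if $\omega_t(R_t)^2\le\ell$. In that case $\log R_t\le\Psi_t+1$, and minimality gives $\omega_t(2^yR_t)^2\le\ell(y+1)$. So Theorem 5 applies from time $t$ with $R=R_t$.

Suppose that $t$ is not fragile. Using the radius $\max(R_t,r_{t+1})$ at time $t+1$, we obtain
$$\Psi_{t+1}-\Psi_t\le\frac{\omega_t(R_t)^2-\omega_{t+1}(R_t)^2}{\ell}+\log^+\frac{r_{t+1}}{R_t}.$$
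The first term has conditional expectation at most $C/\ell$, by Theorem 3 with $o=0$ and $p=1$. The second term is positive only if $g\cdot w>0$ on all of $X_t\cap B(R_t)$. By Theorem 1 this has probability at most $2e^{-\ell/2}$. By (2), the expectation of the second term is thus at most $\int_0^\infty\min(2e^{-\ell/2},2^{-s})\,ds\le C/\ell$. Hence
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid X_t]\le C/\ell\qquad\text{if $t$ is not fragile.}\tag{5}$$

For the first claim, stop at the first fragile time or at time $n$, whichever comes first. By (5) and Markov's inequality, the potential has grown by at most $Cn/\ell$ with probability at least $1/2$. Apply (4) if we stopped at $n$, and Theorem 5 otherwise.

For the second claim, choose $\ell=\Theta(\log n)$ so that the probability in Theorem 5 is at least $n^{-1/2}$. At a fragile time $t$, start an *attempt* unless one is already running. The attempt ends at time $n$ or when $r$ exceeds $R^*=4n^{800}R_t$. Each attempt lasts until time $n$ with conditional probability at least $n^{-1/2}$. So the expected number of attempts is at most $\sqrt n$.

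By (2), an attempt ends with $r>sR^*$ with probability at most $n/s$. It therefore raises the potential by $O(\log n)$ in expectation. All other steps obey (5). Altogether
$$\mathbb E[\Psi_n-\Psi_0]\le Cn/\ell+C\sqrt n\log n,$$
and (4) finishes the proof. □

**Theorem 7** *Let $A\in\mathcal P$, let $F$ be a set of fewer than $k$ other points, and let $c\ge C$. With probability at least $N^{-C/\log c}/C$, the final set of $A$ contains a point outside $F\cup\{A\}$ within distance $cD_k(A)$ of $A$. If $c\ge N^{C/\log\log N}$, the probability is at least $1/C$.*

*Proof* The chain of Theorem 2 has $r_0\le D_k(A)$. Fix $n=\Theta(\log N)$ so that Theorem 2 applies for all $1\le u\le\log N$. If $c\ge N^{C/\log\log N}$, Theorem 6(2) and Markov's inequality give $\Pr(r_n\le cr_0)\ge1/2$. We then take $u=2$.

For smaller $c$, let $C_1$ be the constant of Theorem 6(1). Put $\ell=C_1n/\log c$ and $u=C_1\ell+1$. Then $\ell=\Omega(\log\log N)$, so $\ell\ge\log\log n$. When $c$ exceeds a large constant, we also have $\ell\le n$ and $u\le\log N$. Theorems 2 and 6(1) give probability $e^{-O(\ell)}=N^{-O(1/\log c)}$. □

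### 5.4 A Matching Lower Bound

Put $K=\lceil\log c\rceil+202$, $L=\lfloor\log N/(30K)\rfloor$ and $b=2^L$. The input consists of $A=0$ and of *levels* $i=0,\dots,K$. Level $i$ has $b^{10i}$ clusters, each with
$$m_i=2Mb^{11(K-i)}$$
points. Every cluster has its own coordinate vector $e$ and consists of the points $(1+\delta^j)2^ie$ for $1\le j\le m_i$. Here $\delta>0$ is sufficiently small. In the range of $c$ below, there are at most $4Mb^{11K}\le N$ points, and level 0 holds more than half of them.

A distant level loses only about half of its clusters per split. A cluster that keeps supplying the pivot shrinks faster than that. So every cluster must eventually yield to pivots from elsewhere, and these remove it.

**Theorem 8** *Let $2\le c\le N^{1/(C\log\log N)}$. On this input, the final set of $A$ contains another point within distance $cD_k(A)$ with probability at most $N^{-1/(C\log c)}$.*

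*Proof* See the appendix. □

## 6 Density Estimate

SOPTICS runs $T$ independent partitions. In each final set it picks a uniform center, and makes the center and each other point of the set neighbors. Its core distance for $A$ is $\tilde D_k(A)$. We can now determine the worst-case error.

**Theorem 9** *Fix $k$ and $M\ge4k$. There is a constant $C'$ such that the following hold for $C'\log N\le T\le N^{1/C'}$ and large $N$.*

1. *On every input, with probability at least $1-1/N$, all points satisfy*
$$D_k(A)\le\tilde D_k(A)\le N^{C'/\log T}D_k(A).$$
2. *Some input has a point $A$ for which, with probability at least $1-1/T$,*
$$\tilde D_k(A)\ge N^{1/(C'\log T)}D_k(A).$$

*Proof* The inequality $D_k\le\tilde D_k$ always holds. Let $p$ be the probability that Theorem 7 gives for the factor $c$. While $A$ has fewer than $k$ neighbors within $cD_k(A)$, let $F$ be the set of these neighbors. The next partition adds a new one with probability at least $p/M$, since $A$ is the center with probability at least $1/M$. By a Chernoff bound and a union bound, it suffices that $Tp/M\ge C(k+\log N)$.

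If $T\le\log^3N$, take $c=N^{C/\log\log N}\le N^{3C/\log T}$, for which $p$ is constant. Otherwise take $c=N^{2C/\log T}$, for which $Tp\ge\sqrt T/C$. This proves the first claim.

For the second, apply Theorem 8 with $c=N^{1/(2C\log T)}$. Each partition finds a point within $cD_k(A)$ with probability at most $T^{-2}$. □

**The growth condition.** Write $r=D_M(A)$. Condition (1) of [12] requires, for constants $f_d>1$ and $c_s>0$ and all integers $f\ge1$, that
$$|\mathcal P\cap B(A,f^{3/2+c_s}f_dr)|\le2^{\sqrt f}\,|\mathcal P\cap B(A,f_dr)|.$$
For small $\delta$, our input satisfies this at every point. At the origin, the smaller ball contains level 0 and hence half of the input. At any other point, every distance is at most $(1+O(\delta))r$ or at least $\Omega(r/\delta)$. The two balls then contain the same points unless $2^{\sqrt f}\ge N$.

At the origin $D_M(A)\le2$, while Theorem 9 makes $\tilde D_k(A)$ unbounded for polylogarithmic $T$. So this condition does not imply the bound $\tilde D_k(A)\le D_M(A)$ stated in Theorem 10 of [12].

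## 7 Conclusion

The worst-case error of the core distances of SOPTICS is $N^{\Theta(1/\log T)}$. With polylogarithmically many partitions it is smaller than every power of $N$ and larger than every power of $\log N$. With $N^\varepsilon$ partitions, for small $\varepsilon$, it is $2^{\Theta(1/\varepsilon)}$. Our constants are large and the hard inputs have polynomial dimension, so the results do not conflict with the good experimental accuracy reported in [12].

## 8 Appendix

### Proof of Theorem 4

Scale so that $R=1$. Take an $\eta$-net of $Y$ as in Theorem 1, with $\eta=\kappa'\varphi^3$ for a small constant $\kappa'$. Say that a marked step *hits* a net point $y$ if $g\cdot(y-z)\ge\varphi/4$.

Suppose that $y$ is at distance at least $\varphi/2$ from the wedge $V$. Let $e$ be the unit vector from the nearest point of $V$ towards $y$. It lies in the polar cone of $V-z$, and $e\cdot(y-z)\ge\varphi/2$. The wedge has aperture at most $90^\circ$, so the polar cone also contains $B(e',1/2)$, where $e'$ is the unit vector opposite to the bisector.

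Since $|y-z|\le2$, every $g\in e+(\varphi/12)B(e',1/2)$ lies in the polar cone and hits $y$. Both properties depend only on the component of $g$ in the span of $z,v,y$, which has dimension at most 3. So the step hits $y$ with conditional probability at least $\kappa\varphi^3$, for an absolute $\kappa>0$.

We claim that every net point that is at least $\varphi/2$ away from $q/4$ or more of the wedges is hit at least $\kappa\varphi^3q/8$ times. By the Chernoff bound for adapted trials, this fails with probability at most
$$\exp\big(C\omega^2/\eta^2-\kappa\varphi^3q/32\big)\le e^{-\varphi^3q/C}.$$

Next, generate the marked directions by rejection sampling from a separate sequence of independent standard Gaussians. Each trial is accepted with conditional probability at least $1/4$. So the first $8q$ trials suffice, except with probability $e^{-q/4}$. Let $G$ be the matrix with these trials as rows.

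Assign to each $w\in Y$ a nearest net point $y(w)$. The differences $y(w)-w$ have norm at most $\eta$ and form a set of width at most $2\omega$. By Theorem 1, except with probability $e^{-q}$,
$$\max_{w\in Y}|G(y(w)-w)|^2\le C(\omega^2+\eta^2q)<\kappa\varphi^5q/128.\tag{6}$$
For the last inequality we first choose $\kappa'$ small, and then the constant in the bound on $q$ large.

Now suppose that $w$ survives and is more than $\varphi$ away from at least $q/4$ wedges. Then $y(w)$ is hit at least $\kappa\varphi^3q/8$ times. Each hit has $g\cdot(y(w)-w)\ge\varphi/4$, because $g\cdot(w-z)\le0$. This contradicts (6). □

### Proof of Theorem 5

Scale so that $R=1$. We construct a guarded chain and apply (3). *Shell* $y$ is $B(2^y)\setminus B(2^{y-1})$. The width hypothesis remains true as points are deleted.

**Stages.** A stage has an integer *level* $J$ and begins with $r\le2^J$. The first level is 0. The shells $J<y\le2J$ are *short*, and the shells $y>2J$ are *long*. For a large constant $\alpha$, each of them has a quota and an accuracy:

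| shell $y$ | quota $q_y$ | accuracy $\varphi_y$ |
|---|---|---|
| short | $\lceil\alpha\ell y\rceil$ | $1/100$ |
| long | $\lceil\alpha\ell2^{y/8}\rceil$ | $2^{-y/100}/100$ |

The stage ends as soon as some shell $x>J$ has supplied $q_x$ pivots during it. We call the stage short or long according to that shell. The next level is $x+10$, which is valid because the last pivot survives. A stage has at most $C\ell J^2$ pivots from short shells.

When a stage ends at shell $x$, we require the following property.

> (∗) For $x\le y\le200x$, every remaining point of $B(2^y)$ is within $\varphi_x2^y$ of more than three quarters of the $q_x$ wedges from shell $x$.

Apply Theorem 4 at the start of the stage to every such pair $x,y$, with $\omega^2=\ell(200x+1)$. For large $\alpha$ the quotas suffice. Property (∗) then fails with conditional probability at most $\sum_{x\ge1}600x\,e^{-\alpha x/C}\le1/10$.

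Below we give a rule for the guards that fails with conditional probability at most $1/5$ per stage. Until a failure, it ensures:

> (∗∗) During a stage of level $J$, both $r$ and the norms of the guards are at most $4\cdot2^J$. The stage costs at most $C\ell2^{-J/C}+C$.

We stop at the first failure of either kind. In analyzing a stage, we may thus assume (∗) and (∗∗) for all earlier stages.

**At most two consecutive stages are short.** Consider a stage that ended at shell $x$, and a remaining point $w$ in a shell $y$ with $x+10<y\le200x$. For more than three quarters of the wedges $V$ in (∗), with apex $z$,
$$\operatorname{dist}(w,V-z)\le2^y/100+2^x\le0.021|w|.$$
Call these steps *aligned* with $w$. The direction of $w$ is then within $2^\circ$ of $V-z$, which is a planar sector of aperture at most $90^\circ$ containing $-z$. In particular, the vectors $w$ and $z$ make an angle of at least $88^\circ$.

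Suppose that a long stage ends at $x$ and is followed by two short stages. The three levels after the long stage are at most $11x$, $33x$ and $99x$. All their short shells therefore lie in the range of (∗).

Assume that the fourth stage has a point $w$ in a short shell. Choose a step of the third stage aligned with $w$, and call its pivot $z_3$. Choose a step of the second stage aligned with both $w$ and $z_3$, and call its pivot $z_2$. Finally, choose a step of the long stage aligned with all of $w,z_3,z_2$. These three vectors make pairwise angles of at least $88^\circ$. But they lie within $2^\circ$ of one sector of aperture at most $90^\circ$, so two of them are within $49^\circ$. This is a contradiction, and the fourth stage cannot be short.

The first stage has no short shells. So every later stage has level $J\le99x$, where $x$ is the shell that ended the most recent long stage.

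**Guards at low levels.** Let $J_0$ be a large constant, chosen after $\alpha$. If $J\le J_0$, guard a point nearest to the origin whenever the pivot is outside $B(2^J)$. This keeps $r\le2^J$. By (1), the cost is at most $\sum_{y>J}q_y2^{J-y}=O(\ell)$, which gives (∗∗).

**At high levels the points are almost collinear.** Let $J>J_0$, and let the most recent long stage have ended at $x\ge J/99$. Its level was below $x/2$. By (∗∗) and the law of sines, the apertures of its wedges from shell $x$ have sine at most $8\cdot2^{-x/2}$.

Let $J\le y\le2J$. By (∗), any two remaining points of $B(2^y)$ are within $\varphi_x2^y$ of a common wedge. Their nearest points on that wedge are within $2^{y+1}$ of its apex. So both points are within $C2^{-x/100}2^y$ of the line through the origin and the apex. The triangle they form with the origin thus has area at most $C2^{-x/100}4^y$.

For the rest of this stage, measure lengths in units of $2^J$, keeping the names of the shells. Put $\rho=2^{-J/20000}$, so that $2^{-x/100}\le\rho^2$. Let $z$ and $v$ be points present at the start of the stage, with $z$ in a short shell and $|v|\le4$. The area bound gives
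$$\sin\angle(0,z,v)\le\frac{C\rho^2|z|}{|z-v|}\le C\rho\qquad\text{if }|z-v|\ge\rho/8.\tag{7}$$

If this angle is acute, $v$ is a valid guard of cost at most $C\rho$. It is acute when $|v|\le|z|$. It is also acute when $|v-a|\le|z-a|/2$ for a point $a$ that satisfies $|a|\le|z|$ and the hypotheses of (7). Indeed, it is then at most $30^\circ+O(\rho)$.

For a pivot in a long shell $y$, every point of $B(4)$ is a valid guard. By (1), its cost is at most $4\cdot2^{-y/2}$.

**Guards at high levels.** While $r\le1$, guard a nearest point against all pivots of norm greater than 2. If this phase ends, then $1<r\le2$, and from then on every pivot counts towards a quota.

Divide the rest of the stage into *epochs*. At the start of an epoch, fix a point $a$ nearest to the origin. During the epoch write
$$Y=X_t\cap B(a,\rho),\qquad\omega=W(Y)/\rho,\qquad H=9+\ell J^2\sqrt\rho.$$

*Wide epochs.* If $\omega^2\ge2H$ at the start, the epoch lasts until $\omega^2<H$. Pivots in $B(a,2\rho)$ are not guarded against. Against all other pivots, guard a point of $Y$. Every step leaves a point in $B(a,2\rho)$, so the epoch raises $r$ by at most $2\rho$.

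Apply Theorem 3 at scale $3\rho$, taking for $o$ the pivot in the first case and the guard in the second. A pivot from a short shell reduces $\omega^2$ by at most $C$ in expectation. A pivot from a long shell $y$ deletes each point of $Y$ with probability at most $8\cdot2^{-y/2}$, so it reduces $\omega^2$ by at most $C2^{-y/4}$ in expectation. By the quotas, the expected reduction over all wide epochs of the stage is at most $C\ell J^2$.

Each completed wide epoch reduces $\omega^2$ by more than $H$. The expected number of them is therefore at most $C/\sqrt\rho$. Declare failure if their number reaches $1/(2\rho)$. This has probability at most $C\sqrt\rho\le1/10$. Until then $|a|\le3$, so $r$ and the norms of the guards are at most 4.

*The narrow epoch.* If $\omega^2<2H$ at the start, the epoch lasts for the rest of the stage. First guard $a$ against every other pivot, until $\lceil CH\rceil$ pivots have come from $B(a,\rho/8)$. Mark these $\lceil CH\rceil$ steps. Together they cost $O(H)$.

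Since $|a|\le|z|$, the wedge of a marked step lies in the half-space $\{u:(u-z)\cdot z\le0\}$. Let $w\in Y$ with $|w-a|>\rho/2$. By (7), the directions of $w-a$ and $w$ differ by $O(\rho)$. So do the directions of $w$ and $z$. Hence
$$(w-z)\cdot z/|z|\ge0.9\,\rho/2-\rho/8>\rho/4.$$
Thus $w$ is more than $\rho/4$ away from every marked wedge. By Theorem 4 with $U=B(a,\rho)$ and $\varphi=1/4$, all such points are deleted, except with probability $1/10$. Declare failure if they are not.

Now $Y$ is a nonempty subset of $B(a,\rho/2)$. From here on, guard a point of $Y$ against every pivot outside $Y$. This keeps $Y$ nonempty.

Apart from the marked steps, the bounds following (7) cover every guard that we used. So the stage costs at most
$$C\rho\ell J^2+CH+\sum_{y>2J}4q_y2^{-y/2}\le C\ell2^{-J/C}+C.$$
This proves (∗∗).

**Summing over the stages.** Return to the original units. A long stage that ends at shell $x$ within $n$ steps has $2^{x/8}\le n/\ell$. Successive values of $x$ at least double. So, before any failure, at most $C\log\log n$ stages begin by time $n$. All of them have $2^J\le(n/\ell)^{792}$.

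The levels are distinct, so the total cost is $O(\ell+\log\log n)=O(\ell)$. With probability at least $0.7^{C\log\log n}\ge e^{-O(\ell)}$, no failure occurs by time $n$. In that case $r_n\le4(n/\ell)^{792}$, and (3) completes the proof. □

### Proof of Theorem 8

Put $\varepsilon=\arctan(2^{-201})/\pi$ and $t_i=10iL$. For a large constant in the bound on $c$, we have $\log N\le b^{\varepsilon/10}$. We follow the set $S_t$ containing $A$ through the first $t_{K-1}\le\log N$ splits of `Partition` itself.

We argue in the limit $\delta\to0$, in which each cluster occupies consecutive positions at the projection of its center $2^ie$. The number of steps is bounded and the projected centers are almost surely distinct. So the probabilities below converge to their limits. Under a Gaussian direction, the projected centers are independent, with variance $4^i$ at level $i$.

**Sizes of the levels.** Let $n_i(t)$ count the clusters of level $i$ that meet $S_t$. Call the level *plentiful* if $n_i(t)\ge b^\varepsilon$. Call a step *regular* if, in each plentiful level, the empirical distribution function of the projected centers is uniformly within $b^{-\varepsilon/3}$ of the true one. For $m$ independent samples, a deviation above $s$ has probability at most $2e^{-2ms^2}$ [9]. So a step is irregular with probability at most $1/b$.

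Let $\xi$ be the absolute value of the projection of the pivot, and let $\Phi$ be the standard normal distribution function. A regular step multiplies each plentiful $n_i$ by
$$\Phi(\xi/2^i)\,\big(1+O(b^{-\varepsilon/3})\big).$$
The main factor is at least $1/2$ and is nonincreasing in $i$. The accumulated error factor stays in $[2^{-1/2},2^{1/2}]$. At most $t$ clusters have lost only some of their points, so a plentiful level holds at least $n_im_i/2$ points.

This has two consequences while all steps are regular. First, for $t\le t_{i-1}$,
$$n_i(t)\ge b^{10i}2^{-t}/2\ge b^{10}/2\qquad\text{and}\qquad|S_t|\ge b^{10}m_i/4.\tag{8}$$
In particular, the recursion does not stop before $t_{K-1}$.

Second, if level $i$ is plentiful and $j>i$, then $n_j\le2b^{10(j-i)}n_i$. This is trivial when level $j$ is not plentiful, and otherwise follows by comparing the factors. So the levels above $i$ hold at most $4n_im_i/b$ points. The pivot therefore comes from above the lowest plentiful level with probability at most $8/b$.

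Abort the run if a step is irregular, if its pivot is $A$, or if its pivot lies above a plentiful level. The probability of aborting is at most $10\log N/b$. From now on, aborted runs contribute zero to probabilities and expectations.

By (1), a pivot of level $j$ deletes any given other cluster of level $i$ with probability
$$\arctan(2^{i-j})/\pi.\tag{9}$$
Fix $i\le K-201$. We show that level $i$ is likely to be gone by time $t_{i+200}$.

**Few clusters remain at time $t_{i+10}$.** By (8), pivots in the period $[t_{j-2},t_{j-1})$ have level at most $j$. For $2\le j<i$, a cluster of level $i$ survives such a step with probability at most $\frac12+2^{j-i}/\pi$. So for $i\ge3$,
$$\mathbb E\,n_i(t_{i-2})\le b^{10i}\,2^{-10(i-2)L}\,e^{20L/\pi}\le b^{30}.$$
For $i\le2$ we have $n_i(0)\le b^{20}$. In both cases $\mathbb E\,n_i(t_i)\le b^{30}$.

While level $i$ is plentiful, pivots have level at most $i$. By (9), each step then takes $n_i$ to at most $\frac34n_i+1\le0.8\,n_i$ in expectation. So level $i$ is still plentiful at time $t_{i+10}$ with probability at most $b^{30}\,0.8^{100L}\le b^{-2}$.

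**Each remaining cluster is deleted.** Condition on the run up to $t_{i+10}$, and fix one of the fewer than $b^\varepsilon$ remaining clusters of level $i$. Consider the $1900L$ steps up to $t_{i+200}$. By (8), their pivots have level at most $i+201$, and
$$|S_t|\ge m_ib^{-2201}/4.$$

Let $s$ be the current size of the cluster. A pivot from the cluster leaves at most $U$ of its points, where $U$ is uniform on $\{1,\dots,s\}$. We have $\mathbb E\sqrt{U-1}\le\frac23\sqrt{s-1}$. So the probability that the cluster supplies $1890L$ pivots and then still has $s-1>m_ib^{-2203}$ is at most
$$(2/3)^{1890L}\,b^{1101.5}\le b^{-4}.$$
Once $s-1\le m_ib^{-2203}$, the cluster supplies a pivot with probability at most $8b^{-2}$ per step, because $m_ib^{-2203}\ge1$. Hence, except with probability $1/b$, at least $10L$ of the pivots come from other clusters.

By (9), each of these deletes the cluster with conditional probability at least $\varepsilon$. So the cluster survives with probability at most
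$$b^{-1}+(1-\varepsilon)^{10L}\le2b^{-10\varepsilon}.$$

Sum over the clusters and levels, and add the probability of aborting. The total is below $b^{-\varepsilon}/2$ in the limit, and hence below $b^{-\varepsilon}$ for small $\delta$. Outside this event, every other point in the final set of $A$ has norm at least $2^{K-200}\ge4c$, while $D_k(A)\le2$. Finally, $b^{-\varepsilon}=N^{-\Omega(1/\log c)}$. □
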